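# One Extra Hop Replaces Controller Memory in the Stabilization of Locally Actuated Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stabilization of continuous-time linear multi-agent systems by static distributed gains of unrestricted size. The communication graph is undirected and connected, every agent has an actuator, and the directly actuated states of each agent are driven only by states within $r$ hops. All other couplings are arbitrary, and no genericity is assumed. We prove that if linear time-invariant controllers with private memory and $r$-hop measurements can stabilize the system, then so can a static gain with $(r+1)$-hop measurements. For rational system matrices, this gain is computed in randomized polynomial time. The extra hop is unnecessary for all such systems if and only if the graph has diameter at most $2r$. On every fixed graph of diameter at least $2r+2$, deciding whether it can be avoided is complete for the existential theory of the reals, and hence NP-hard.

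## I. Introduction

The simplest controller for a network of coupled linear agents is a static distributed gain, under which each agent applies a fixed linear function of nearby states. Jing et al. [1] learn such a gain in two steps. They obtain a centralized stabilizing gain by damped policy iteration, and then seek a Lyapunov matrix for that closed loop with the sparsity of the communication graph. The second step is only a sufficient test, as are the convex restrictions in [2], [3] and the data-driven design in [4]. When it fails, one does not learn whether a distributed gain exists, or how much farther the agents would need to see.

For dynamic controllers these questions have a classical answer. Stabilization under a given information pattern is possible exactly when its fixed modes are stable [5], [6]. If controllers may also exchange internal states, a strongly connected graph suffices for every jointly controllable and observable plant [7]. For static gains, the general results are negative. Stabilization with bounded gains is NP-hard [8]. Unrestricted static output feedback was recently proved NP-hard [9]–[11], and complete for the existential theory of the reals [12].

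In this paper, we show that on a connected graph of actuated agents, fixed modes determine the static problem to within one hop. The *radius* of a controller is the number of hops over which it measures states. Suppose that the directly actuated states of each agent are driven only by states within $r$ hops.

1. If dynamic controllers of radius $r$ with private memory stabilize the system, then a static gain of radius $r+1$ does. It can be computed in randomized polynomial time (Theorem 1).
2. Radius $r$ suffices for all such systems exactly when the graph has diameter at most $2r$ (Theorems 2 and 3).
3. On every fixed graph of diameter at least $2r+2$, deciding whether radius $r$ suffices is $\exists\mathbb R$-complete (Theorem 3).

The problem posed in [1] is the case $r=1$ with all physical couplings along edges. Whenever it is solvable on a connected graph of actuated agents, we find a two-hop gain. We find a one-hop gain if the diameter is at most two, and on any connected graph unless a specific degeneracy occurs (Theorem 2). The hard systems of Theorem 3 have longer physical couplings, so we do not settle whether that degeneracy can force a second hop.

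The main idea is to use the actuated states as a relay. A large gain whose rows sum to zero reduces the network to a single-input system, to whose input every agent contributes. Gains with dependent rows go back to work on generic pole placement [13], [14], and reduction by strong coupling is familiar from blended dynamics [15]. The new step is a dimension count showing that, with one extra hop, the reduced system can be made stabilizable for *every* plant in our class without unstable fixed modes. The hardness proof disables the relay at selected real frequencies. It then uses a sign obstruction in the spirit of parity interlacing [16].

Section II constructs the static gain. Section III determines when the extra hop is needed. Section IV gives an example, and Section V concludes. The running-time analysis and the proof of Theorem 3 are in the appendices.

**Notation:** $\bar{\mathbb C}_+$ is the closed right half-plane, and $\operatorname{spec}F$ is the spectrum of $F$. The vector of ones is $\mathbf 1$, and $e_p$ is the $p$-th unit vector. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of polynomial equations and inequalities. It contains NP.

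## II. Static Stabilization with One Extra Hop

Consider $N\ge2$ agents

$$\dot x_i=\sum_{j=1}^N A_{ij}x_j+B_iu_i,\qquad x_i\in\mathbb R^{n_i},\quad u_i\in\mathbb R^{m_i}. \tag{1}$$

In compact form, $\dot x=Ax+Bu$ with $B=\operatorname{diag}\{B_1,\dots,B_N\}\in\mathbb R^{n\times m}$. The agents are the vertices of an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$. The following assumption holds throughout.

**Assumption 1.** $\mathcal G$ is connected, and each $B_i$ has full column rank $m_i\ge1$.

Let $\mathcal N_r(i)=\{j:\operatorname{dist}(i,j)\le r\}$. For $\mathcal I\subseteq\mathcal V$, put $\mathcal N_r(\mathcal I)=\bigcup_{i\in\mathcal I}\mathcal N_r(i)$ and $m(\mathcal I)=\sum_{i\in\mathcal I}m_i$. The static gains of radius $r$ form the space

$$\mathcal S_r=\{K\in\mathbb R^{m\times n}:K_{ij}=0\ \text{if}\ \operatorname{dist}(i,j)>r\},$$

where $K_{ij}$ is the block from $x_j$ to $u_i$.

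**Problem 1.** Given $(A,B)$, $\mathcal G$ and $r$, find $K\in\mathcal S_r$ such that $A-BK$ is Hurwitz.

We call the system *$r$-locally actuated* if $B^TA\in\mathcal S_r$. The systems of [1] are $1$-locally actuated. An arbitrarily coupled plant whose inputs pass through first-order actuators, with each actuator state belonging to its own agent, is $0$-locally actuated.

### A. Dynamic Controllers and Fixed Modes

A *dynamic controller of radius $r$* assigns to each agent $i$ a finite-dimensional, proper, linear time-invariant system with input $(x_j)_{j\in\mathcal N_r(i)}$ and output $u_i$. Its internal states are not shared. A *fixed mode of radius $r$* is a common eigenvalue of all the matrices $A-BK$ with $K\in\mathcal S_r$.

We use the theorem of Wang and Davison [5]: a stabilizing dynamic controller of radius $r$ exists if and only if no fixed mode of radius $r$ lies in $\bar{\mathbb C}_+$. For stabilizable $(A,B)$, let $r_{\rm d}$ and $r_{\rm s}$ be the least radii of a stabilizing dynamic controller and a stabilizing static gain. Clearly $r_{\rm d}\le r_{\rm s}$.

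Let the system be $r$-locally actuated. Introduce the local coordinates $y_i=(B_i^TB_i)^{-1}B_i^Tx_i$ and $z_i=Z_ix_i$, where the rows of $Z_i$ are a basis of the left kernel of $B_i$. Then $\dot y=Ex+u$ with $E\in\mathcal S_r$. A controller of radius at least $r$ can cancel $Ex$, so it suffices to treat

$$\dot z=Fz+Hy,\qquad \dot y=u. \tag{2}$$

We write $x=(z,y)$ and $K=[K_z\ \ K_y]$. Each coordinate still belongs to its agent, and supports and radii refer to this ownership. Define

$$V_\lambda=\{(z,y)\in\mathbb C^n:(\lambda I-F)z=Hy\},\qquad V_\infty=\{(z,y)\in\mathbb C^n:z=0\}.$$

Let $\Omega$ be $\mathbb C\cup\{\infty\}$ with the stable eigenvalues of $F$ removed. If the scalar input $p\in\{1,\dots,m\}$ belongs to agent $i$, let $W_p$ be the space of real row vectors supported on $\mathcal N_r(i)$.

**Lemma 1.** *Suppose (2) has no fixed mode of radius $r$ in $\bar{\mathbb C}_+$, and let $\lambda\in\Omega$. Then $\dim V_\lambda=m$. For every set $\mathcal P$ of inputs, the restrictions to $V_\lambda$ of the vectors in $\sum_{p\in\mathcal P}W_p$ span a complex space of dimension at least $|\mathcal P|$.*

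*Proof.* It suffices to find a basis of the dual of $V_\lambda$ with $m$ members, the $p$-th lying in the complex span of $W_p$. If $\lambda\notin\operatorname{spec}F$, including $\lambda=\infty$, take the coordinates of $y$. Otherwise $\lambda\in\bar{\mathbb C}_+$, and some $K\in\mathcal S_r$ makes

$$\begin{pmatrix}\lambda I-F&-H\\ K_z&\lambda I+K_y\end{pmatrix}$$

nonsingular. Its upper block row has kernel $V_\lambda$, so its last $m$ rows give the basis. ∎

### B. Gains with Dependent Rows

Let $\mathcal L$ be a linear space of real $m\times n$ matrices satisfying $\mathbf 1^TK=0$. For $\xi\in\mathbb C^m$, let $k(\xi)$ be the number of distinct entries of $\xi$, and put

$$\rho(\xi,\lambda)=\dim\operatorname{span}_{\mathbb C}\{\xi^TK|_{V_\lambda}:K\in\mathcal L\}.$$

We call $\mathcal L$ *admissible* if, for every nonconstant $\xi$ and every $\lambda\in\Omega$,

$$\rho(\xi,\lambda)\ge\begin{cases}k(\xi),&\lambda\notin\operatorname{spec}F,\\ k(\xi)-1,&\lambda\in\operatorname{spec}F.\end{cases} \tag{3}$$

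**Lemma 2.** *Under the hypothesis of Lemma 1, let $\mathcal L$ be admissible. Then every $K_0\in\mathcal L$ outside a proper algebraic subset satisfies*

$$\dim(V_\lambda\cap\ker K_0)=1 \tag{4}$$

*for all $\lambda\in\Omega$.*

*Proof.* We work in the complexification $\mathcal L_{\mathbb C}$, whose dimension we denote by $d$. Since $\dim V_\lambda=m$ and $\mathbf 1^TK_0=0$, condition (4) fails exactly when

$$\xi^TK_0|_{V_\lambda}=0 \tag{5}$$

for some nonconstant $\xi$.

Fix the partition of the inputs into the $k\ge2$ level sets of $\xi$. Scaling $\xi$ and adding a multiple of $\mathbf 1$ preserve (5), so we may take its first two values to be $0$ and $1$. Then $\xi$ ranges over a variety of dimension $k-2$. For fixed $(\xi,\lambda)$, equation (5) defines a subspace of $\mathcal L_{\mathbb C}$ of codimension $\rho(\xi,\lambda)$.

For $\lambda\in\mathbb C\setminus\operatorname{spec}F$, the space $V_\lambda$ is the graph of $(\lambda I-F)^{-1}H$. The triples $(\xi,\lambda,K_0)$ satisfying (5) therefore form a variety. By (3), its dimension is at most

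$$(k-2)+1+(d-k)=d-1.$$

For each of the finitely many other $\lambda\in\Omega$, the pairs $(\xi,K_0)$ form a variety of dimension at most $(k-2)+(d-k+1)=d-1$.

There are finitely many partitions. Hence all $K_0$ that violate (4) lie in a proper algebraic subset of $\mathcal L_{\mathbb C}$. Such a subset cannot contain the real space $\mathcal L$. ∎

The next lemma turns such a matrix into a stabilizing gain without adding any link between agents.

**Lemma 3.** *Let $K_0$ be real with $\mathbf 1^TK_0=0$, and suppose (4) holds on $\bar{\mathbb C}_+\cup\{\infty\}$. Then there are $K_1\in\mathcal S_0$ and a diagonal matrix $\Delta$ such that $g\Delta(K_0+K_1)$ stabilizes (2) for all large $g$.*

*Proof.* When $K_y$ is invertible, put $Z(K)=F-HK_y^{-1}K_z$. This matrix is unchanged by invertible row operations on $K$.

*Step 1: a single-input problem.* Let $[M\ \ L]$ be the first $m-1$ rows of $K_0$. They have the same kernel as $K_0$. By (4) at infinity, $L$ has rank $m-1$. Let $v$ span $\ker L$, and put

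$$L^+=L^T(LL^T)^{-1},\qquad \hat F=F-HL^+M.$$

The kernel of $K_0$ consists of the vectors $(z,-L^+Mz+v\eta)$ with $\eta$ scalar. Thus $V_\lambda\cap\ker K_0$ is isomorphic to $\ker[\lambda I-\hat F\ \ \ {-Hv}]$. By (4) and the Hautus test, $(\hat F,Hv)$ is stabilizable.

Choose a row $f$ such that $\hat F-Hvf$ is Hurwitz, and set $\kappa=[f\ \ \ v^T/(v^Tv)]$. Let $\tilde K$ be $[M\ \ L]$ with $\kappa$ appended as its last row. Then $\tilde K_y$ is invertible. Since $v^TL^+=0$, we have $Z(\tilde K)=\hat F-Hvf$.

*Step 2: distributing $\kappa$.* Define $K_\kappa\in\mathcal S_0$ by placing the part of $\kappa$ that acts on agent $i$ in the first row of agent $i$. Then $\mathbf 1^TK_\kappa=\kappa$.

In $K_0+\epsilon K_\kappa$, replace the last row by the sum of all rows divided by $\epsilon$. The result tends to $\tilde K$ as $\epsilon\to0$. For all small $\epsilon>0$, therefore, the $y$-block of $K_0+\epsilon K_\kappa$ is invertible and $Z(K_0+\epsilon K_\kappa)$ is Hurwitz.

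Fix an $\epsilon$ with these two properties. For all small $\delta>0$, the matrix

$$K=K_0+\epsilon K_\kappa+\delta[0\ \ I]$$

retains them, and the leading principal minors $\mu_1,\dots,\mu_m$ of $K_y$ are nonzero. Fix such a $\delta$, and put $K_1=K-K_0$.

*Step 3: scaling the rows.* We use the scaling of Fisher and Fuller [17]. Let $\mu_0=1$, and let $\Delta$ have $k$-th diagonal entry $\operatorname{sign}(\mu_k/\mu_{k-1})\theta^{k-1}$. The sum of the principal minors of order $k$ of $\Delta K_y$ is

$$\theta^{k(k-1)/2}\big(|\mu_k|+O(\theta)\big).$$

Substitute $s=\theta^{k-1}\sigma$ in the characteristic polynomial and divide by the lowest power of $\theta$. As $\theta\to0$, the limit is $\pm\sigma^{m-k}(|\mu_{k-1}|\sigma-|\mu_k|)$. The eigenvalues of $\Delta K_y$ are thus $\theta^{k-1}(|\mu_k/\mu_{k-1}|+o(1))$ for $k=1,\dots,m$. Hence $-\Delta K_y$ is Hurwitz for all small $\theta>0$. Fix such a $\theta$.

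*Step 4: high gain.* With $u=-g\Delta Kx$ and $\tilde y=y+K_y^{-1}K_zz$, the closed loop is

$$\dot z=Z(K)z+H\tilde y,\qquad \dot{\tilde y}=-g\Delta K_y\tilde y+K_y^{-1}K_z\big(Z(K)z+H\tilde y\big).$$

Add quadratic Lyapunov functions for $Z(K)$ and $-\Delta K_y$. The derivative of the sum is at most

$$-\|z\|^2-g\|\tilde y\|^2+C\|\tilde y\|(\|z\|+\|\tilde y\|),$$

with $C$ independent of $g$. This is negative definite for all large $g$. ∎

### C. Computing the Gain

The two proofs give the following procedure.

> **Algorithm 1: Static gain from a space of dependent gains**
>
> **Input:** $F$, $H$, and a basis of $\mathcal L$. **Output:** a stabilizing gain for (2), or failure.
>
> 1. Draw the coordinates of $K_0\in\mathcal L$ independently and uniformly from $\{1,\dots,4mn\}$.
> 2. Report failure if $\operatorname{rank}L<m-1$ or $(\hat F,Hv)$ is not stabilizable. Otherwise compute $f$ and $K_\kappa$.
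> 3. Choose $\epsilon$, $\delta$, $\theta$ and $1/g$ in this order. Halve each, starting from $1$, until its requirement in the proof of Lemma 3 holds.
> 4. Return $g\Delta(K_0+\epsilon K_\kappa+\delta[0\ \ I])$.

**Lemma 4.** *For rational input, Algorithm 1 runs in time polynomial in the binary input length. Under the hypotheses of Lemma 2, it succeeds with probability at least $1/2$.*

The proof is in Appendix A. It remains to find an admissible space of small radius.

**Theorem 1.** *Under Assumption 1, let (1) be $r$-locally actuated and stabilizable by a dynamic controller of radius $r$. Then some $K\in\mathcal S_{r+1}$ makes $A-BK$ Hurwitz. Beyond the $r$-hop measurements, this gain needs only one scalar signal in each direction along each edge of a prescribed spanning tree of $\mathcal G$. For rational $(A,B)$, it is found in polynomial time with probability at least $1/2$.*

*In particular, every stabilizable $0$-locally actuated system satisfies*

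$$r_{\rm d}\le r_{\rm s}\le r_{\rm d}+1.$$

*Proof.* Build a tree $\mathcal T$ on the $m$ inputs. Join the first inputs of any two agents that are adjacent in the spanning tree, and join each remaining input to the first input of its agent. Put

$$\mathcal L=\Big\{\sum_{\{p,q\}\in\mathcal T}(e_p-e_q)\tau_{pq}:\ \tau_{pq}\in W_p+W_q\Big\}\subseteq\mathcal S_{r+1}.$$

Let $\xi$ be nonconstant, and let $\mathcal P(\xi)$ be the set of endpoints of the edges of $\mathcal T$ with $\xi_p\ne\xi_q$. Since $\xi^TK=\sum(\xi_p-\xi_q)\tau_{pq}$, the vectors $\xi^TK$ have the same complex span as $\sum_{p\in\mathcal P(\xi)}W_p$.

Because $\mathcal T$ is connected, $\mathcal P(\xi)$ meets every level set of $\xi$. Lemma 1 gives

$$\rho(\xi,\lambda)\ge|\mathcal P(\xi)|\ge k(\xi)\qquad\text{for all }\lambda\in\Omega.$$

Thus $\mathcal L$ is admissible, and Lemmas 2–4 provide the gain.

Finally, $\tau_{pq}x$ is a sum of two scalars, one available at each endpoint from its $r$-hop measurements. The endpoints need only exchange these scalars. ∎

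**Remark 1.** The shift $A\mapsto A+\alpha I$ preserves local actuation. Hence, if a dynamic controller of radius $r$ places all poles in $\operatorname{Re}s<-\alpha$, so does a static gain of radius $r+1$.

**Remark 2.** As in [1], the design is centralized and needs no initial stabilizing gain. It can also start from noise-free data. On each sampling interval, the increment of $x$ equals $A\int x\,dt+B\int u\,dt$. These equations determine $(A,B)$ once the stacked integrals span $\mathbb R^{n+m}$. The resulting gains may be exponentially large, and we make no claim about noise or delays.

## III. When the Extra Hop Is Needed

Let $V_\lambda(\mathcal I)$ be the subspace of $V_\lambda$ supported on the agents in $\mathcal I$. If input $p$ belongs to an agent outside $\mathcal N_r(\mathcal I)$, then $W_p$ vanishes on this subspace. Under the hypothesis of Lemma 1, it follows that

$$\dim V_\lambda(\mathcal I)\le m(\mathcal N_r(\mathcal I)),\qquad\lambda\in\Omega. \tag{6}$$

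We call a nonempty set $\mathcal I$ *saturated at $\lambda$* if equality holds. Such a set needs every input that can see it in order to move the mode $\lambda$.

**Theorem 2.** *Under the hypotheses of Theorem 1, let $r\ge1$ and suppose that one of the following holds:*

*(a) $\operatorname{diam}\mathcal G\le2r$;*

*(b) $A_{ij}=0$ whenever $\operatorname{dist}(i,j)>r$, and no $\lambda\in\bar{\mathbb C}_+$ has two saturated sets at distance greater than $2r$.*

*Then Problem 1 is solvable. For rational $(A,B)$, a solution is found in polynomial time with probability at least $1/2$.*

*Proof.* By Lemmas 2–4, it suffices to show that $\mathcal L=\{K\in\mathcal S_r:\mathbf 1^TK=0\}$ is admissible.

Let $\xi$ have level sets $\mathcal C_1,\dots,\mathcal C_k$ with $k\ge2$. Let $\mathcal I_l$ consist of the agents $j$ for which all inputs of $\mathcal N_r(j)$ lie in $\mathcal C_l$. Let $\mathcal J$ consist of the remaining agents. Every agent has an input, so the sets $\mathcal N_r(\mathcal I_l)$ are disjoint. Any two nonempty sets $\mathcal I_l$ are therefore at distance greater than $2r$.

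A column of $K\in\mathcal L$ belonging to agent $j$ is an arbitrary zero-sum vector on the inputs of $\mathcal N_r(j)$. Hence the vectors $\xi^TK$ span exactly the row vectors supported on $\mathcal J$.

If $\lambda\notin\operatorname{spec}F$, the coordinates of $y$ are independent on $V_\lambda$, so $\rho(\xi,\lambda)\ge m(\mathcal J)$. Since $r\ge1$, every input in the set $\mathcal P(\xi)$ from the proof of Theorem 1 belongs to an agent in $\mathcal J$. Thus $\rho(\xi,\lambda)\ge k$.

Now let $\lambda\in\operatorname{spec}F\cap\bar{\mathbb C}_+$.

In case (a), at most one $\mathcal I_l$ is nonempty, so we may assume $\mathcal I_2,\dots,\mathcal I_k$ are empty. An input $p\notin\mathcal C_1$ sees no agent of $\mathcal I_1$, so $W_p$ is supported on $\mathcal J$. There are at least $k-1$ such inputs, and Lemma 1 gives $\rho(\xi,\lambda)\ge k-1$.

In case (b), if $(z,y)$ is supported on $\mathcal I_l$, then $(\lambda I-F)z-Hy$ is supported on $\mathcal N_r(\mathcal I_l)$. These sets are disjoint, so $V_\lambda(\bigcup_l\mathcal I_l)=\bigoplus_lV_\lambda(\mathcal I_l)$. Consequently

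$$\rho(\xi,\lambda)=m-\dim V_\lambda\Big(\bigcup_l\mathcal I_l\Big)=\sum_{l=1}^k\big(|\mathcal C_l|-\dim V_\lambda(\mathcal I_l)\big).$$

We have $m(\mathcal N_r(\mathcal I_l))\le|\mathcal C_l|$. By (6), each term is nonnegative and can vanish only if $\mathcal I_l$ is saturated. At most one term vanishes, which proves (3). ∎

**Remark 3.** In case (a), Problem 1 is solvable if and only if the fixed modes of radius $r$ are stable. For case (b), a saturated set $\mathcal I\ne\mathcal V$ has $\dim V_\lambda(\mathcal I)>m(\mathcal I)$, so it supports an eigenvector of $F$. The saturation condition in (b) therefore holds unless an eigenvalue of $F$ in $\bar{\mathbb C}_+$ has two eigenvectors whose supports are more than $2r$ hops apart.

The next theorem shows that both the extra hop and the diameter bound are sharp.

**Theorem 3.** *Fix a connected graph $\mathcal G$ and an integer $r\ge0$. Consider the $0$-locally actuated systems on $\mathcal G$ that satisfy Assumption 1 and have $r_{\rm d}=r$.*

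*(i) If $\operatorname{diam}\mathcal G>2r$, one of these systems has $r_{\rm s}=r+1$.*

*(ii) Suppose there are agents $a,b,c$ with $\operatorname{dist}(a,b)>2r$ and $c\notin\mathcal N_r(a)\cup\mathcal N_r(b)$. Then deciding from rational $(A,B)$ whether Problem 1 is solvable is $\exists\mathbb R$-complete. Hardness holds within the above class, with at most three inputs per agent.*

The proof is in Appendix B. The hypothesis of (ii) holds whenever $\operatorname{diam}\mathcal G\ge2r+2$: take $a,b$ at distance $2r+2$, and let $c$ be the midpoint of a shortest path.

## IV. An Example

Let $\operatorname{dist}(a,b)>2r$. Let $\Sigma$ be the $N\times N$ diagonal matrix with $\Sigma_{ii}=1$ if $\operatorname{dist}(i,a)\le\operatorname{dist}(i,b)$, and $\Sigma_{ii}=-1$ otherwise. Choose a diagonal sign matrix $\Theta$ with $\det(-\Sigma\Theta)=-1$. For $\iota\in\{0,1\}$, consider

$$\dot\zeta_1=\zeta_1+y,\qquad\dot\zeta_2=2\zeta_2+\Theta y,\qquad\dot y=u-\iota(\zeta_1+\Sigma\zeta_2),$$

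where all vectors lie in $\mathbb R^N$. Agent $i$ owns $y_i$ and $u_i$. In addition, agent $a$ owns $\zeta_1+\zeta_2$ and agent $b$ owns $\zeta_1-\zeta_2$.

No agent sees both $a$ and $b$ within $r$ hops. Every gain of radius $r$ therefore gives

$$\dot y=-K_yy-G\zeta_1-\Sigma G\zeta_2,$$

where row $i$ of $G-\iota I$ is the gain of agent $i$ on whichever of the two blocks it sees, if any. The characteristic polynomial is

$$p(s)=\det\big((s-1)(s-2)(sI+K_y)+(s-2)G+(s-1)\Sigma G\Theta\big).$$

Thus $p(2)=-p(1)$, and **every static gain of radius $r$ leaves a pole in $[1,2]$.** On the other hand, take $G=I$ and $K_y=kI$. Then $p$ is nonzero at $1$ and $2$, and it is nonzero at any other given point for large $k$.

Suppose first that $\iota=0$ and $\mathcal N_r(a)\cup\mathcal N_r(b)=\mathcal V$. The choice $G=I$ has radius $r$, so there is no fixed mode of that radius. If $r\ge1$, radius $r-1$ forces a zero row in $G$, which makes $1$ a fixed mode. Hence $r_{\rm d}=r$, and Theorem 1 gives $r_{\rm s}=r+1$. For $r=1$, this yields a twelve-state example on a path of four agents.

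Suppose next that $\iota=1$ and $\operatorname{dist}(a,b)=\operatorname{diam}\mathcal G$. Now $G=I$ is available at radius $0$. Hence $r_{\rm d}=0$, while $r_{\rm s}\ge\frac12\operatorname{diam}\mathcal G$. Local actuation therefore cannot be dropped from Theorem 1.

## V. Conclusions

For $r$-locally actuated agents on a connected graph, one extra hop of measurements replaces any amount of private memory in a stabilizing controller of radius $r$. The hop can always be saved exactly when the diameter is at most $2r$. From diameter $2r+2$ onward, deciding whether it can be saved is $\exists\mathbb R$-complete.

Two cases remain open. We do not know whether the saturation condition in Theorem 2(b) can be removed. We also do not know the complexity on graphs of diameter $2r+1$ that fail the hypothesis of Theorem 3(ii).

## Appendix A: Proof of Lemma 4

*Running time.* Step 2 consists of a Kalman decomposition and single-input pole placement, both of which are rational linear algebra.

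Each requirement in Step 3 asks that certain minors and Hurwitz determinants be nonzero or positive. These are rational functions of the parameter being chosen. Their degrees and coefficient lengths are polynomial in the length of the data computed so far. By Cauchy's root bound, they have no zero or pole in $(0,2^{-w}]$ for some polynomially bounded $w$. The requirement holds near zero, so it holds on this interval and the halving stops within $w$ steps. There are only four parameters, so the total time is polynomial.

*Success probability.* For $K_0\in\mathcal L$ and a row $\kappa=[\kappa_z\ \ \kappa_y]$, put

$$\psi(K_0,\kappa;s)=\det\begin{pmatrix}sI-F&-H\\ M&L\\ \kappa_z&\kappa_y\end{pmatrix}.$$

Its coefficients have degree at most $m$ in $(K_0,\kappa)$. Condition (4) holds at a finite $\lambda$ exactly when $\psi(K_0,\kappa;\lambda)\ne0$ for some $\kappa$. It holds at infinity exactly when the coefficient of $s^{n-m}$ is nonzero for some $\kappa$.

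Let $\psi_0(s)$ be the monic greatest common divisor of all these polynomials. By Lemma 2, it has no root in $\bar{\mathbb C}_+$. Choose $(K_0^*,\kappa)$ such that:

- $K_0^*$ satisfies the conclusion of Lemma 2;
- $\psi(K_0^*,\kappa;\cdot)$ has degree $n-m$;
- $\psi(K_0^*,\kappa;\cdot)/\psi_0$ vanishes at no eigenvalue of $F$.

Each condition excludes only a proper algebraic set, the last by the definition of $\psi_0$. The roots of this quotient lie in $\Omega$. Hence some $\kappa'$ makes $\psi(K_0^*,\kappa';\cdot)$ nonzero at all of them.

Fix $\kappa,\kappa'$ and let $K_0$ vary. Form the resultant of $\psi(K_0,\kappa;\cdot)/\psi_0$ and $\psi(K_0,\kappa';\cdot)/\psi_0$, both with formal degree $n-m-\deg\psi_0$. Multiply it by the coefficient of $s^{n-m}$ in $\psi(K_0,\kappa;\cdot)$.

The product is a polynomial in $K_0$ of degree at most $2m(n-m)+m\le2mn$, and it is nonzero at $K_0^*$. Wherever it is nonzero, (4) holds on $\bar{\mathbb C}_+\cup\{\infty\}$. By the Schwartz–Zippel lemma, it vanishes at the random point of Step 1 with probability at most $2mn/(4mn)=1/2$. ∎

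## Appendix B: Proof of Theorem 3

We reduce from the realizability of uniform oriented matroids of rank three. An instance gives a sign $\chi_{ijk}\in\{\pm1\}$ for each triple $i<j<k$. It is *realizable* if there are vectors $X_i\in\mathbb R^3$ with $\chi_{ijk}[X_i,X_j,X_k]>0$ for all triples, where brackets denote the determinant. Deciding realizability is $\exists\mathbb R$-complete [18]–[20]. We first put this problem in a paired form.

**Lemma 5.** *From $\chi$ one can construct in polynomial time matrices $Q_1,\dots,Q_{2h}\in\{0,\pm1\}^{\ell\times3}$ of rank three with the following properties. Write $d_j(X)=\det(XQ_j)$ for $X\in\mathbb R^{3\times\ell}$.*

*(a) If $\chi$ is realizable, some $X$ satisfies $d_j(X)=d_{j+1}(X)\ne0$ for all odd $j$.*

*(b) If some $X$ satisfies $d_j(X)d_{j+1}(X)>0$ for all odd $j$, then $\chi$ is realizable.*

*Proof.* The columns of $X$ are the vectors $X_i$, three reference vectors $P_1,P_2,P_3$, and two new vectors $U,U'$ for each triple. Each $Q_j$ selects three columns, possibly changing one sign. Pair $[P_1,P_2,P_3]$ with itself, and for each triple include the pairs

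$$\begin{gathered}
\big(\chi_{ijk}[X_i,X_j,X_k],\ [U,U',P_3]\big),\\
\big([U,P_2,P_3],\ [P_1,U',P_3]\big),\qquad
\big([P_1,U,P_3],\ -[U',P_2,P_3]\big).
\end{gathered}$$

For (a), take $P_i=e_i$, $U=\tau(1,1,0)^T$ and $U'=\tau(-1,1,0)^T$, where $2\tau^2=\chi_{ijk}[X_i,X_j,X_k]$.

For (b), the reference vectors are independent. Left multiplication of $X$ by an invertible matrix preserves the sign of each product, so assume $P_i=e_i$. The last two pairs give $U_1U_2'>0$ and $U_2U_1'<0$. Hence $[U,U',P_3]>0$, and the first pair gives the required sign. ∎

*Proof of Theorem 3.* Membership in $\exists\mathbb R$ follows from Lyapunov's theorem. Problem 1 is solvable exactly when some $K\in\mathcal S_r$ and some real square matrix $W$ satisfy

$$(A-BK)^TW^TW+W^TW(A-BK)=-I.$$

*Step 1: the plant.* Put $\mathcal A=\mathcal N_r(a)$, $\mathcal B=\mathcal N_r(b)$ and $\mathcal R=\mathcal V\setminus(\mathcal A\cup\mathcal B\cup\{c\})$. Agent $c$ has three inputs, and every other agent has one. Order the inputs as $\mathcal A,\mathcal B,c,\mathcal R$. Each agent owns its components of $y$, where $\dot y=-y+u$.

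Let $\bar y$ and $\bar u$ be the first $\bar m=|\mathcal A|+|\mathcal B|+3$ components of $y$ and $u$. Repeat the list $Q_1,\dots,Q_{2h}$ periodically $T=(2h+1)|\mathcal R|+1$ times, giving $\nu=2hT$ matrices. Define

$$\beta(s)=\prod_{j=1}^{\nu}\frac{s-j}{s+1},\qquad
\dot\zeta_j=j\zeta_j+\frac{j+1}{\beta'(j)}\,\bar y,\qquad j=1,\dots,\nu.$$

Split $\zeta_j=(\zeta_j^{ab},\zeta_j^c)$, where $\zeta_j^c$ comprises the last three components. Let $\Sigma=\operatorname{diag}\{I_{|\mathcal A|},-I_{|\mathcal B|}\}$. The states other than $y$ are allocated as follows.

- For odd $j$, agent $a$ owns $\zeta_j^{ab}+\Sigma\zeta_{j+1}^{ab}$ and agent $b$ owns $\zeta_j^{ab}-\Sigma\zeta_{j+1}^{ab}$.
- Agent $a$ owns every $\zeta_j^c$.
- Agent $c$ owns a state $w\in\mathbb R^\ell$. Its equation is defined by requiring $\tilde w=w-\sum_jQ_j\zeta_j^c$ to satisfy $\dot{\tilde w}=-\tilde w$.
- Each of $a,b,c$ owns a separate copy of the filter $\dot\phi_k=-\phi_k+\phi_{k-1}$, $k=1,\dots,D$. Here $\phi_0=\bar y$ and $D=2\bar m^2\nu(\nu+1)$.

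The input enters only the equation for $y$, so the plant satisfies Assumption 1 and is $0$-locally actuated. Its matrices are rational and can be written down in polynomial time.

*Step 2: the characteristic polynomial.* The open-loop characteristic polynomial is $(s+1)^n\beta(s)^{\bar m}$. Therefore

$$\det(sI-A+BK)=(s+1)^n\det Y(s), \tag{7}$$

where

$$Y(s)=\big(I+K(sI-A)^{-1}B\big)\operatorname{diag}\{\beta(s)I_{\bar m},I_{|\mathcal R|}\}.$$

Put $t=1/(s+1)$. The transfer matrices from $\bar u$ to $\bar y$, $\phi_k$ and $\zeta_i$ are, respectively,

$$tI,\qquad t^{k+1}I,\qquad\frac{(i+1)\,t}{\beta'(i)(s-i)}\,I. \tag{8}$$

The transfer matrix to $\tilde w$ is zero, and the inputs of $\mathcal R$ reach only $y_{\mathcal R}$. Multiply (8) by $\beta(s)$ and set $s=j$. The transfer matrix to $\zeta_j$ becomes $I$, and the others in (8) vanish.

Let $K\in\mathcal S_r$. Only the agents in $\mathcal A$ see $a$, and only those in $\mathcal B$ see $b$. Hence

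$$Y(j)=\begin{pmatrix}
G_j&*&*\\
0&K_{cw}Q_j&K_{c\mathcal R}/(j+1)\\
0&K_{\mathcal Rw}Q_j&I+K_{\mathcal R\mathcal R}/(j+1)
\end{pmatrix}. \tag{9}$$

Here $K_{cw},K_{\mathcal Rw}$ are the gains on $w$, and $K_{c\mathcal R},K_{\mathcal R\mathcal R}$ are those on $y_{\mathcal R}$. For odd $j$, the square matrix $G_j$ stacks the gains of $\mathcal A$ on $\zeta_j^{ab}+\Sigma\zeta_{j+1}^{ab}$ and those of $\mathcal B$ on $\zeta_j^{ab}-\Sigma\zeta_{j+1}^{ab}$. It can be chosen freely, but $G_{j+1}=\Sigma G_j\Sigma$. Thus

$$\det G_{j+1}=\det G_j\qquad(j\text{ odd}). \tag{10}$$

The eigenvalues of $A$ in $\bar{\mathbb C}_+$ are $1,\dots,\nu$. None is a fixed mode of radius $r$, since (9) is nonsingular for $G_j=I$, $K_{cw}=Q_j^T$ and all other gains zero. If $r\ge1$ and $K\in\mathcal S_{r-1}$, an agent at distance exactly $r$ from $a$ gives a zero row in $G_j$. So $r_{\rm d}=r$ for every $\chi$.

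*Step 3: a stabilizing gain gives a realization.* Let $K\in\mathcal S_r$ be stabilizing. Define

$$\pi(s)=\det\big((s+1)I+K_{\mathcal R\mathcal R}\big),\qquad
\pi_j(s)=\det\begin{pmatrix}K_{cw}Q_j&K_{c\mathcal R}\\ K_{\mathcal Rw}Q_j&(s+1)I+K_{\mathcal R\mathcal R}\end{pmatrix},$$

with $\pi=1$ if $\mathcal R$ is empty. These polynomials have degree at most $|\mathcal R|$, and $\pi_j$ depends only on $j$ modulo $2h$.

A monic Hurwitz polynomial is positive on the positive real axis. By (7) and (9), $\pi_j(j)\det G_j>0$ for every $j$. In particular, no $\pi_j$ vanishes identically, and (10) gives

$$\pi_j(j)\,\pi_{j+1}(j+1)>0\qquad(j\text{ odd}).$$

Together, $\pi,\pi_1,\dots,\pi_{2h}$ have fewer than $T$ roots. One of the $T$ disjoint intervals $[2hi+1,\,2h(i+1)]$, $0\le i<T$, therefore contains none. All their signs are constant on this interval. At any point $s$ in it, $\pi_j(s)\pi_{j+1}(s)>0$ for all odd $j$.

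By the Schur complement formula, $\pi_j(s)=\pi(s)d_j(X)$ with

$$X=K_{cw}-K_{c\mathcal R}\big((s+1)I+K_{\mathcal R\mathcal R}\big)^{-1}K_{\mathcal Rw}.$$

Lemma 5(b) shows that $\chi$ is realizable.

*Step 4: a realization gives a stabilizing gain.* Take $X$ from Lemma 5(a). Set $K_{cw}=X$, and for odd $j$ choose $G_j$ with determinant $1/d_j(X)$. Use the gain $\gamma I$ from $\bar y$ to $\bar u$, where $\gamma=\sum_{j=1}^\nu(j+1)$. For the moment, set all other gains to zero.

Then $Y=\operatorname{diag}\{Y_0,I\}$. Regard $Y_0$ as a function of $t$, and note that $\beta=\prod_j(1-(j+1)t)$. By (8), $Y_0$ is a polynomial matrix of degree at most $\nu+1$. The choice of $\gamma$ gives $Y_0=I+O(t^2)$. At $t_j=1/(j+1)$, we have $Y_0(t_j)=\operatorname{diag}\{G_j,XQ_j\}$, which has determinant one for every $j$.

By Gaussian elimination, $Y_0(t_j)$ is a product of at most $2\bar m^2$ matrices $I+\alpha e_pe_q^T$ with $p\ne q$. Let $l_j(t)$ be the polynomial of degree $\nu+1$ that is divisible by $t^2$, equals $1$ at $t_j$, and vanishes at the other $t_i$. In the factorization of $Y_0(t_j)$, replace each $\alpha$ by $\alpha l_j(t)$. Multiply the resulting matrices over all $j$. This gives a polynomial matrix $Y_1$ of degree at most $D$ with

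$$\det Y_1\equiv1,\qquad Y_1(t_j)=Y_0(t_j),\qquad Y_1=I+O(t^2).$$

Thus $Y_1-Y_0$ is divisible by $t^2\beta$, and there are real matrices $C_k$ such that

$$Y_1-Y_0=\beta\sum_{k=1}^DC_kt^{k+1}.$$

Each of the first $\bar m$ inputs sees a copy of the filter. Let it apply its row of $C_k$ to the state $\phi_k$ of that copy. The gain remains in $\mathcal S_r$, and by (8) the block $Y_0$ becomes $Y_1$. By (7), the closed-loop characteristic polynomial is $(s+1)^n$. This proves (ii).

*Step 5: part (i).* Choose $a,b$ with $\operatorname{dist}(a,b)>2r$. If $\mathcal N_r(a)\cup\mathcal N_r(b)=\mathcal V$, use the example of Section IV with $\iota=0$. Otherwise apply the construction above to a nonrealizable $\chi$. Then $r_{\rm d}=r<r_{\rm s}$, and Theorem 1 gives $r_{\rm s}=r+1$. ∎
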